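# ON THE ASYMPTOTIC INADMISSIBILITY OF ALL REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating a regression function in a convex class under squared error loss, with Gaussian errors of known variance. We show that asymptotically admissible estimators, in a sense uniform over the class, exist if and only if the class has dimension at most two. In dimension $3\le k<\infty$, every estimator with finite risk has a competitor whose risk is smaller by a fixed multiple of $n^{-1}$ at some point, possibly depending on $n$, and nowhere larger by more than $O(n^{-1-k/2})$. In infinite dimension, with minimax risk $r_n$, the reduction is $(1-\epsilon)r_n$ and the increase is exponentially small in $nr_n$. The first order of increase is optimal for bounded classes, and the second exponent has optimal order under an entropy condition. For this model the results answer a question raised by Blaker (1999).

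*Key words and phrases:* Asymptotic admissibility, nonparametric regression, Stein estimation, superefficiency, convex parameter space, hybrid estimator.

## 1. Introduction and setup

We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are independent and normal, with a known variance that we take to be one. The function $f$ belongs to a convex class $\mathcal F$ of continuous functions on a compact subset $\mathcal K$ of a Euclidean space. The empirical distribution of the design is assumed to converge weakly to a measure with support $\mathcal K$. Let $k\le\infty$ be the dimension of the affine hull of $\mathcal F$. Put $\mu_i=f(x_i)$, let $\Theta_n$ be the set of mean vectors, and define
$$R_n(\hat\mu,f)=n^{-1}E\|\hat\mu-\mu\|^2,\qquad r_n=\inf_{\hat\mu}\sup_{\mathcal F}R_n(\hat\mu,f).$$
An estimator is any measurable function of $y$ with finite risk on $\mathcal F$. Replacing $\hat\mu$ by $\tilde\mu$ has
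$$\text{cost}=\sup_{\mathcal F}\{R_n(\tilde\mu,f)-R_n(\hat\mu,f)\}_+,\qquad \text{gain}=\sup_{\mathcal F}\{R_n(\hat\mu,f)-R_n(\tilde\mu,f)\}_+ .$$
A sequence of estimators is *asymptotically admissible* if every competitor with cost $o(n^{-1})$ also has gain $o(n^{-1})$.

Blaker (1999) combined two linear estimators by Mallows' $C_L$ and showed that the hybrid keeps their rates. He noticed that such a construction can be repeated without end, each time gaining somewhere, which seems to leave no estimator asymptotically admissible. He expected this to be an artefact of comparing rates, because each further weight should add to the exact supremum risk. His theorem does not decide the matter. Its remainder is of order $n^{-1}$, and it requires linearity, which the first step destroys.

We show in Theorem 4 that the answer depends only on $k$.

* If $k\le2$, asymptotically admissible estimators exist.
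* If $3\le k<\infty$, every estimator has a competitor with gain $c/n$ and cost $O(n^{-1-k/2})$.
* If $k=\infty$, every estimator has a competitor with gain $(1-\epsilon)r_n$ and cost at most $n^{-1}\exp(-c\epsilon^2nr_n)$.

Thus Stein's threshold of three dimensions applies to all estimators, including Bayes estimators that are admissible for each $n$. The point of gain may move with $n$. For closed bounded classes it can be held fixed, with the gain occurring along a subsequence. In infinite dimension one can also prescribe a submodel on which the new estimator does well.

*Example* 1. Let $\mathcal F_2\subset\mathcal F_1$ be Hölder balls on $[0,1]$ of smoothness $\beta_2>\beta_1$, with equispaced design and minimax rates $s_j=n^{-2\beta_j/(2\beta_j+1)}$. Take any estimator, say a cross-validated spline or a minimax estimator for $\mathcal F_1$. By Theorem 2 there is a competitor with rate $(s_1s_2)^{1/2}=o(s_1)$ on $\mathcal F_2$ whose cost on $\mathcal F_1$ is at most $\exp(-cns_2)$. No finite order expansion of the risk can detect this cost.

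In one dimension, Le Cam (1953) and Hájek (1972) showed that superefficiency at a point must be paid for nearby. Stein (1956) and James and Stein (1961) showed that least squares can be improved for free when $k\ge3$. Brown (1971) related admissibility of a generalized Bayes estimator to recurrence of a diffusion, and our parametric argument starts from his formulation. In function estimation, Brown *et al.* (1997) showed that the minimax benchmark can be beaten at every fixed function. Brown and Low (1996) and Barron and Hengartner (1998) gave limits to superefficiency. Oracle inequalities improve a given estimator if it is affine (Leung and Barron (2006), Bellec (2018)), Lipschitz (Bellec and Zhang (2021)), or computed from part of the sample (Nemirovski (2000)), but their remainders are at least of order $n^{-1}$. Liu *et al.* (2026) study asymptotic inadmissibility of particular estimators of functionals. We know of no published result that covers every estimator.

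## 2. The improved estimator

For the moment fix the sample size. Let $y\sim P_\mu=N(\mu,I_d)$, with density $\phi_\mu$, and write $R(g,\mu)=E_\mu\|g(y)-\mu\|^2$, without the factor $n^{-1}$. For a finite measure $\pi$ with bounded support, let $|\pi|$ be its mass, $m_\pi=\int\phi_\mu\,d\pi$ its marginal density, $g_\pi$ its posterior mean, and $B(\pi)=\int R(g_\pi,\mu)\,d\pi$ its Bayes risk. Then
$$g_\pi=y+\nabla\log m_\pi,\qquad \int R(g,\mu)\,d\pi-B(\pi)=\int\|g-g_\pi\|^2m_\pi . \tag{2.1}$$

We prescribe the risk function that we want and check it against priors. The following form of the minimax theorem goes back to Stein (1955).

LEMMA 1. *Let $\Theta\subset R^d$ and $b:\Theta\to(-\infty,\infty]$. If $B(\pi)\le\int b\,d\pi$ for every finitely supported measure $\pi$ on $\Theta$, then some estimator has risk at most $b$ on $\Theta$.*

PROOF. Discard the points where $b=\infty$ and fix a remaining point $\mu_1$. The sets
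$$C_{\mu,\epsilon}=\{g\in L^2(P_{\mu_1}):R(g,\mu)\le b(\mu)+\epsilon\}$$
are convex, and closed by Fatou's lemma. Hence they are weakly closed, and $C_{\mu_1,1}$ is weakly compact.

For a finite set $A\ni\mu_1$, the vectors in $R^A$ that lie above some risk vector form a convex set. If this set missed $b+\epsilon$, a separating hyperplane would give a probability $\pi$ on $A$ with $B(\pi)\ge\int b\,d\pi+\epsilon$. So the sets $C_{\mu,\epsilon}$ have the finite intersection property. □

To improve $g$ we take $b=R(g,\cdot)+\delta$, lowered at the points where a gain is wanted. Two examples show the difficulties.

*Example* 2. If $g=y$ and $d\ge3$, the James–Stein estimator gains $d-2$ at any chosen point at no cost. If $g$ is admissible and $\mu_0$ is fixed, the compactness used above shows that the possible gain at $\mu_0$ tends to zero with $\delta$. So for small $\delta$ the point has to be chosen with care.

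*Example* 3. One might instead test $\mu=\mu_0$ and replace $g$ by $\mu_0$ on acceptance. Let $\Theta$ be the $\ell_1$ ball in $R^n$ of radius $a$, where $a^2=\frac12\log n$, and let $\mu_0=0$. The minimax risk is at most $a^2$. The uniform mixture over the $n$ positive vertices has $\chi^2$ divergence $(e^{a^2}-1)/n\to0$ from $P_0$. So on a general convex set, no test need separate $\mu_0$ from the points at the minimax distance.

## 3. Properties of the improved estimator

We begin with the parametric case. The idea is to improve where the marginal density behind $g$ is smallest, since from there every direction conducts at least as well as under the flat prior. A pointwise minimum may be too narrow for this purpose, so we use quantiles along random segments.

LEMMA 2. *For $k\ge3$ there is $c_k>0$ with the following property. For every integer $L\ge2$ and every positive continuous $m$ on $D=[0,L]^k$, there is $\mu_0\in D$ such that*
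$$\mathcal E:=\int_D\|\nabla u\|^2m+L^{-k}\int_Du^2m\ \ge\ c_k$$
*for all positive smooth $u$ satisfying $u^2m\ge\phi_{\mu_0}$ on $D$.*

PROOF. Constants in this proof depend only on $k$. Divide $D$ into closed unit cubes, and call a pair of cubes with a common face an edge. If $Q,Q'$ are equal or form an edge, take independent uniform points $X\in Q$, $X'\in Q'$, and let $S$ be the segment between them. Its squared length is at most $k+3$. For each $s\in[0,1]$, the point $(1-s)X+sX'$ has density at most $2^k$, supported on $Q\cup Q'$. Put $A=(k+3)2^k$. The Cauchy–Schwarz inequality along $S$ gives
$$E\big[(\min_Sp)(\operatorname{osc}_Sw)^2\big]\le A\int_{Q\cup Q'}\|\nabla w\|^2p \tag{3.1}$$
for smooth $w$ and continuous $p\ge0$, where osc denotes maximum minus minimum.

For each edge choose a $1/8$-quantile of $\min_Sm$. Let $t>0$ be the smallest of these quantiles, attained at the edge $\{Q_0,Q_0'\}$, and let $\mu_0$ be the centre of $Q_0$. Then $P(\min_Sm\ge t)\ge7/8$ for every edge, and $P(\min_Sm\le t)\ge1/8$ for this particular edge. Let $M_Q$ be a median of $u$ on $Q$. We bound $tM_{Q_0}^2$ from both sides.

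For an edge with $M_Q\ge M_{Q'}$, the event
$$\{u(X)\ge M_Q,\ u(X')\le M_{Q'},\ \min_Sm\ge t\}$$
has probability at least $1/4-1/8$. Also, on at least $3/8$ of each cube $Q$ we have both $u\ge M_Q$ and $m\ge t$. Apply (3.1) with $w=u$, $p=m$, and note that a cube lies in at most $2k$ edges. This gives
$$t\sum_{\rm edges}(M_Q-M_{Q'})^2\le16kA\,\mathcal E,\qquad tL^{-k}\sum_QM_Q^2\le\tfrac83\,\mathcal E. \tag{3.2}$$

Now use the method of random paths, see Lyons and Peres (2016). Choose a cube uniformly, and join $Q_0$ to it by a self-avoiding chain of adjacent cubes that meet the segment between the two centres. An edge $\gamma$ at distance $r$ from $\mu_0$ is used only if the chosen centre lies in a cone of angle $O(1/(1+r))$ with vertex $\mu_0$. Its probability of being used is therefore $p_\gamma\le C(1+r)^{1-k}$. Since $k\ge3$,
$$\sum_\gamma p_\gamma^2\le C\sum_{r\ge1}r^{1-k}\le C.$$
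Averaging over the chain gives
$$M_{Q_0}\le L^{-k}\sum_QM_Q+\sum_{\gamma=\{Q,Q'\}}p_\gamma|M_Q-M_{Q'}|.$$
By the Cauchy–Schwarz inequality and (3.2),
$$tM_{Q_0}^2\le C\mathcal E. \tag{3.3}$$

For the other direction, let $a>0$ be the minimum of $\phi_{\mu_0}$ on $Q_0\cup Q_0'$. It depends only on $k$. On these two cubes $a\|\nabla\log u\|^2\le\|\nabla u\|^2m$. Hence (3.1), applied to the edge $\{Q_0,Q_0'\}$ with $w=\log u$ and $p=1$, gives
$$P(\operatorname{osc}_S\log u>1)\le A\mathcal E/a .$$
Applied with $Q=Q'=Q_0$, it gives $P(u(X)>eM_{Q_0})\le2A\mathcal E/a$, since the other endpoint has $u\le M_{Q_0}$ with probability at least $1/2$.

If $\mathcal E\ge a/(24A)$ we are done. Otherwise the last two probabilities add up to less than $1/8$. Some segment then avoids both events and contains a point where $m\le t$. At that point $u\ge(a/t)^{1/2}$, so
$$(a/t)^{1/2}\le e\,u(X)\le e^2M_{Q_0}.$$
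With (3.3), this gives $\mathcal E\ge ae^{-4}/C$. □

THEOREM 1. *Let $k\ge3$, let $D\subset R^k$ be a cube of integer side $L\ge2$, and let $g$ have finite risk on $D$. There are $\mu_0\in D$ and an estimator $\tilde g$ such that*
$$R(\tilde g,\mu)\le R(g,\mu)+4L^{-k}-4c_k1\{\mu=\mu_0\}\qquad\text{for all }\mu\in R^k .$$

PROOF. Fix $\mu_1\in D$. The estimators with risk at most $R(g,\cdot)$ on $R^k$ form a closed convex subset of $L^2(P_{\mu_1})$. It has a unique element of least risk at $\mu_1$, and uniqueness makes that element admissible. So we may assume that $g$ is admissible.

By Theorem 3.1.1 of Brown (1971), an admissible estimator equals $y+\nabla\log m$ almost everywhere, where $m=\int\phi_\mu\,dF$ is everywhere finite for some nonzero measure $F$. In particular $m$ is positive and smooth. Choose $\mu_0$ by Lemma 2.

Let $\pi$ be finitely supported with $\pi\{\mu_0\}=1$, and put $u=(m_\pi/m)^{1/2}$. Then $u^2m\ge\phi_{\mu_0}$, $g_\pi-g=2\nabla u/u$, and $|\pi|=\int u^2m$. By (2.1),
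$$\int R(g,\mu)\,d\pi-B(\pi)+4L^{-k}|\pi|=4\int\|\nabla u\|^2m+4L^{-k}\int u^2m\ge4c_k\,\pi\{\mu_0\}.$$
The inequality between the outer terms is homogeneous in $\pi$, and it is trivial when $\pi\{\mu_0\}=0$. Lemma 1 completes the proof. □

In the nonparametric case we need a bound that is free of the dimension. Relative entropy is an integral of quadratic risks over noise levels, see Verdú (2010). The next lemma bounds the risk at a single noise level. Its use of Fano's inequality to control local entropy is standard, see Yang and Barron (1999) and Neykov (2023). From here on $C$ denotes a universal constant unless otherwise indicated.

LEMMA 3. *Let $\Theta\subset R^d$ be convex with minimax risk $N\ge1$. Let $\pi$ be a finitely supported probability on $\Theta$, let $\mu\in\Theta$, and put $K=E_\mu\log(\phi_\mu/m_\pi)$. Then*
$$R(g_\pi,\mu)\le C\omega(K),\qquad\text{where }\ \omega(K)=(NK)^{1/2}+K.$$

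PROOF. Translate so that $\mu=0$. Write $E$ for $E_0$, and $\Pi$ for posterior expectation over $\theta$. For any map $w:\Theta\to R^d$ put
$$\ell_w=\int\exp\{\langle y,w(\theta)\rangle-\|w(\theta)\|^2/2\}\,d\pi(\theta),$$
and let $\ell$ correspond to $w(\theta)=\theta$. Then $K=-E\log\ell$. Also $E\log\ell_w\le0$, because $E\ell_w=1$. Jensen's inequality under the posterior gives
$$K\ge E\log(\ell_w/\ell)\ge E\,\Pi\big[\langle y,w(\theta)-\theta\rangle+(\|\theta\|^2-\|w(\theta)\|^2)/2\big]. \tag{3.4}$$

Put $R=E\|g_\pi\|^2$ and $V=E\,\Pi\|\theta\|^2$. The Jacobian of $g_\pi$ is the posterior covariance, so Stein's identity gives $E\langle y,g_\pi\rangle=V-R$. With $w(\theta)=(1-s)\theta$, (3.4) becomes $K\ge sR-s^2V/2$. Maximizing over $s$,
$$R^2\le2KV. \tag{3.5}$$

It remains to show that $V\le C(N+K)$. Put $\rho^2=32N$. If $\Theta$ lies in the ball of radius $\rho$, this is clear. Otherwise let $\rho e_1,\dots,\rho e_J$ be a maximal $\rho/2$-separated subset of $\{\theta\in\Theta:\|\theta\|=\rho\}$. For $J\ge2$, Fano's inequality gives
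$$N\ge\frac{\rho^2}{16}\Big(1-\frac{\rho^2/2+\log2}{\log J}\Big).$$
Hence $\log J\le\rho^2+2\log2$. So $T=\max_j|\langle y,e_j\rangle|$ satisfies $ET^2\le4\log(2^{1/2}J)\le CN$.

If $\theta\in\Theta$ and $\|\theta\|>\rho$, then $\rho\theta/\|\theta\|\in\Theta$ by convexity. Therefore $\langle\theta,e_j\rangle\ge\frac78\|\theta\|$ for some $j$. Let $v(\theta)$ be the projection of $\theta$ on this $e_j$, and put $v(\theta)=0$ when $\|\theta\|\le\rho$. With $w(\theta)=\theta-v(\theta)$, the bracket in (3.4) is at least
$$\|v\|^2/2-T\|v\|\ge\|v\|^2/4-T^2 .$$
Thus $E\,\Pi\|v\|^2\le4(K+ET^2)$. Since $\|\theta\|^2\le\rho^2+(8/7)^2\|v(\theta)\|^2$, the bound on $V$ follows. □

THEOREM 2. *Let $\Theta\subset R^d$ be convex with minimax risk $N$, and let $1\le H\le N$. Suppose $\Theta'\subset\Theta$ can be covered by at most $e^H$ balls of radius $H^{1/2}$. For every estimator $g$ there is an estimator $\tilde g$ such that*
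$$R(\tilde g,\mu)\le R(g,\mu)+CNe^{-H}\ \text{ on }\Theta,\qquad R(\tilde g,\mu)\le C(NH)^{1/2}\ \text{ on }\Theta'.$$

PROOF. Put $\delta=C_1Ne^{-H}$ and $\beta=C_1(NH)^{1/2}$, with $C_1$ large. Let $b=\min\{R(g,\cdot)+\delta,\beta\}$ on $\Theta'$, and $b=R(g,\cdot)+\delta$ elsewhere. Split a finitely supported probability as $\pi+\nu$, where $\nu$ is its restriction to $\Theta'\cap\{b=\beta\}$. Write $\eta=|\nu|$. Since $B(\pi)\le\int R(g,\mu)\,d\pi$, Lemma 1 applies once we show that
$$B(\pi+\nu)-B(\pi)\le\delta|\pi|+\beta\eta . \tag{3.6}$$
We may assume $\eta>0$. Put $\bar\nu=\nu/\eta$.

We add $\nu$ in dyadic steps. Using the Bayes rule for $\pi+s\nu$ under the prior $\pi+2s\nu$ shows that
$$B(\pi+2s\nu)\le B(\pi+s\nu)+s\int R(g_{\pi+s\nu},\mu)\,d\nu. \tag{3.7}$$
Also $B(\pi+s\nu)\to B(\pi)$ as $s\to0$, since the support is finite.

For $s\le1$, the normalized prior $\pi+s\nu$ has marginal density at least $s\eta\,m_{\bar\nu}$. The $\bar\nu$-average of $K$ in Lemma 3 is therefore at most
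$$\log\frac1{s\eta}+\int E_\mu\log\frac{\phi_\mu}{m_{\bar\nu}}\,d\bar\nu\le\log\frac1{s\eta}+\frac{3H}2 .$$
For the last step, replacing $m_{\bar\nu}$ by any other density can only increase the integral, and we take the uniform mixture over the centres of the covering.

Put $h=H+\log(1/\eta)\ge1$, and sum (3.7) over $s=2^{-j}$, $j\ge1$. As $\omega$ is increasing and concave with $\omega(0)=0$,
$$B(\pi+\nu)-B(\pi)\le C\eta\sum_{j\ge1}2^{-j}\omega((j+2)h)\le C\eta\,\omega(h).$$
If $\eta\ge e^{-2H}$, then $h\le3H$, and the right side is at most $C\eta(NH)^{1/2}$. If $\eta<e^{-2H}$, it is at most
$$CN\eta\log(1/\eta)\le CN\eta^{1/2}\le CNe^{-H},$$
while $|\pi|\ge1/2$. In both cases (3.6) holds. □

Next we exhibit estimators that resist improvement. The method is that of Blyth (1951), with a change of measure as in Brown and Low (1996).

THEOREM 3. *Let $\Theta$ be convex. In each case below there is an estimator $g$ such that, whenever $R(\tilde g,\cdot)\le R(g,\cdot)+\delta$ on $\Theta$, the quantity $G=\sup_\Theta\{R(g,\mu)-R(\tilde g,\mu)\}_+$ obeys the stated bound.*

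(a) *If $\Theta\subset R^k$ has interior points, $k\le2$ and $0<\delta\le e^{-4}$, then $G^2\le C/\log(1/\delta)$.*

(b) *If $\Theta\subset R^k$ has interior points and diameter at most $\Delta$, where $\Delta\ge1$, then $G^2\le C_k\delta\Delta^k$.*

(c) *If $\Theta$ is covered by at most $e^H$ balls of radius $H^{1/2}$ centred in $\Theta$, where $H\ge1$, then $G^2\le16e^{5H}\delta$.*

*In* (a) *and* (b), *$g$ is the posterior mean under Lebesgue measure on $\Theta$, and its risk is at most $k$.*

PROOF. We have $\|g-\mu\|^2-\|\tilde g-\mu\|^2\le2\|g-\mu\|\,\|\tilde g-g\|$. Also $\phi_\mu^2/\phi_{\mu'}=e^{\|\mu-\mu'\|^2}\phi_{2\mu-\mu'}$. By the Cauchy–Schwarz inequality, for any $\mu'$,
$$\{R(g,\mu)-R(\tilde g,\mu)\}_+^2\le4e^{\|\mu-\mu'\|^2}\,E_{2\mu-\mu'}\|g-\mu\|^2\ E_{\mu'}\|\tilde g-g\|^2. \tag{3.8}$$

For (a) and (b), the bound $R(g,\cdot)\le k$ on $\Theta$ is the theorem of Hartigan (2004). The posterior is $N(y,I)$ conditioned on a convex set. For every $y$ its covariance is at most $I$, by Brascamp and Lieb (1976). So $g$ is 1-Lipschitz, and the posterior is sub-Gaussian with constant one. It also satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(u^2)\le2\Pi\|\nabla u\|^2$, see Bobkov and Ledoux (2000).

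Let $u$ be Lipschitz, and let $\pi=u^21_\Theta\,d\theta$ have bounded support. By sub-Gaussianity, $\|g_\pi-g\|^2$ is at most twice the relative entropy between the two posteriors. Hence $\|g_\pi-g\|^2\le4\Pi\|\nabla u\|^2/\Pi u^2$, and integration gives
$$\int\|g_\pi-g\|^2m_\pi\le4\int_\Theta\|\nabla u\|^2 .$$
By (2.1), $\int\|\tilde g-g_\pi\|^2m_\pi\le\int\|g-g_\pi\|^2m_\pi+\delta|\pi|$. Therefore
$$\int\|\tilde g-g\|^2m_\pi\le16\int_\Theta\|\nabla u\|^2+2\delta\int_\Theta u^2. \tag{3.9}$$

Fix $\mu\in\Theta$. Let $U$ be the part of $\Theta$ within distance one of $\mu$, and let $v>0$ be its volume. Suppose $u=1$ on $U$. Then some $\mu'\in U$ has $E_{\mu'}\|\tilde g-g\|^2$ at most $v^{-1}$ times the right side of (3.9). For this $\mu'$, the Lipschitz property gives $E_{2\mu-\mu'}\|g-\mu\|^2\le(k^{1/2}+1)^2$.

By convexity, the part of $\Theta$ within distance $\rho\ge1$ of $\mu$ has volume at most $\rho^kv$. Taking $u=1$ in (3.9) and using (3.8) proves (b). For (a), take
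$$u(\theta)=\min\{1,(1-p^{-1}\log\|\theta-\mu\|)_+\},\qquad p=\lfloor\tfrac14\log(1/\delta)\rfloor .$$
Summing over the shells $e^j\le\|\theta-\mu\|\le e^{j+1}$, $0\le j<p$, gives $\int_\Theta\|\nabla u\|^2\le e^2v/p$. Moreover $\delta\int_\Theta u^2\le\delta e^{2p}v\le\delta^{1/2}v$. This proves (a).

For (c), let $g$ be Bayes for the uniform prior on the centres. By (2.1), each centre $\mu'$ has $E_{\mu'}\|\tilde g-g\|^2\le e^H\delta$. The values of $g$ lie in $\Theta$. The diameter of $\Theta$ is at most $2H^{1/2}e^H$, because every segment in it is covered by the balls. Taking for $\mu'$ the centre nearest to $\mu$ in (3.8) gives $G^2\le16He^{4H}\delta\le16e^{5H}\delta$. □

We can now return to regression.

THEOREM 4. *In the model of Section 1, an asymptotically admissible sequence of estimators exists if and only if $k\le2$. More precisely:*

(i) *If $k\le2$, there is such a sequence with risk at most $k/n$.*

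(ii) *If $3\le k<\infty$, every sequence has a competitor with cost $O(n^{-1-k/2})$ and gain at least $2c_k/n$ for all large $n$. If $\mathcal F$ is bounded, there is a sequence against which cost $o(n^{-1-k/2})$ implies gain $o(n^{-1})$.*

(iii) *If $k=\infty$, then $nr_n\to\infty$. For each $\epsilon\in(0,1)$, every sequence has a competitor with gain at least $(1-\epsilon)r_n$ and cost at most $n^{-1}\exp(-c\epsilon^2nr_n)$ for all large $n$, where $c>0$ is universal.*

(iv) *Suppose $k=\infty$ and, for some $A>0$ and all large $n$, $\Theta_n$ is covered by $\exp(Anr_n)$ balls of radius $(Anr_n)^{1/2}$ centred in $\Theta_n$. Then there is a sequence against which a gain of $n^{-1}$ costs at least $(16n)^{-1}\exp(-5Anr_n)$ for all large $n$.*

PROOF. The normalized Gram matrices of finitely many linearly independent continuous functions converge to a positive definite limit. So for each finite $j\le k$ and all large $n$, the set $\Theta_n$ contains a $j$-dimensional cube with side of order $n^{1/2}$. If $k<\infty$ and $\mathcal F$ is bounded, its diameter is $O(n^{1/2})$.

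When $k<\infty$, project an estimator on the affine hull of $\Theta_n$, and take its conditional expectation given the projection of $y$. This does not increase its risk, and reduces the problem to $R^k$. The case $k=0$ is trivial. Parts (i) and (ii) then follow from Theorem 1 and Theorem 3(a), (b).

Let $k=\infty$ and $N=nr_n$. The minimax risk over a $j$-dimensional cube tends to $j$ as its side grows, so $N\to\infty$. Given $g$, choose $\mu_0\in\Theta_n$ with $R(g,\mu_0)\ge(1-\epsilon/2)N$. Apply Theorem 2 with $\Theta'=\{\mu_0\}$ and $H=(\epsilon/2C)^2N$, where $C\ge1$ is the constant in that theorem. The new risk at $\mu_0$ is at most $\epsilon N/2$, and $CNe^{-H}\le e^{-H/2}$ for large $n$. This proves (iii). Part (iv) is Theorem 3(c). □

The gain in (iii) is best possible, as is seen by starting from a minimax estimator. The condition in (iv) holds for the Hölder balls of Example 1.

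COROLLARY. *Let $k\ge3$, and let $\mathcal F$ be closed and bounded in the supremum norm. Every sequence $\hat\mu$ has a competitor $\tilde\mu$ with cost $o(n^{-1})$ such that, at some fixed $f_0\in\mathcal F$,*
$$\limsup_n n\{R_n(\hat\mu,f_0)-R_n(\tilde\mu,f_0)\}>0 .$$
*If $k=\infty$, one can also arrange that $\liminf_n R_n(\tilde\mu,f_0)/R_n(\hat\mu,f_0)=0$.*

PROOF. Let $k<\infty$. Given a ball in the relative interior of $\mathcal F$, Theorem 1 provides, for large $n$, a competitor with cost at most $1/(jn)$ and gain at least $2c_k/n$ at an interior point of the ball. Both risks are finite, hence continuous, near that point. So the gain exceeds $c_k/n$ on a smaller closed ball. Repeat this for $j=1,2,\dots$ with increasing sample sizes, and put $\tilde\mu=\hat\mu$ at all other sample sizes. Take $f_0$ in the intersection of the balls.

Let $k=\infty$ and $N=nr_n$. The sets
$$\{f\in\mathcal F:nR_n(\hat\mu,f)\le jN^{4/5}\text{ for all }n\ge j\}$$
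are closed by Fatou's lemma. If one of them had an interior point $f_1$ relative to $\mathcal F$, it would contain $f_1+\lambda(\mathcal F-f_1)$ for some $0<\lambda<1$. That class has minimax risk at least $\lambda^2r_n$, since its data can be simulated by shrinking $y$ towards $f_1$ and adding noise. This contradicts $N\to\infty$. By Baire's theorem some $f_0$ lies in none of the sets. Apply Theorem 2 at $f_0$ with $H=N^{1/2}$. It gives $nR_n(\tilde\mu,f_0)\le CN^{3/4}$ at cost $o(n^{-1})$. □

## 4. An example with two nonlinear estimators

It is natural to look for a simpler route, by extending the hybrid theorem of Blaker (1999) to any two estimators. For risks on $R^n$, no such extension exists, even with an arbitrary leading constant.

Let $\Theta_+$ and $\Theta_-$ consist of the points of $\{-a,a\}^n$ with an even and an odd number of negative coordinates. Choose $a$ so that
$$\lambda:=n\Phi(-a)=(\log n)^{-3/4},$$
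where $\Phi$ is the standard normal distribution function. Then $a^2\sim2\log n$. Define $g_\pm$ by taking $a\operatorname{sign}(y_i)$ in each coordinate and, if the parity is wrong for $\Theta_\pm$, reversing the coordinate with smallest $|y_i|$. This is Wagner's decoding rule, see Silverman and Balser (1954).

By symmetry it suffices to compute the risk of $g_+$ at $(a,\dots,a)$. Let $s>0$. There is no error if all $y_i$ are positive. Nor is there one if a single $y_i$ lies in $[-s,0]$ and all others exceed $s$. In every case the number of wrong coordinates is at most
$$2\sum_i\big(1\{y_i<-s\}+1\{y_i\le0,\ y_j\le s\text{ for some }j\ne i\}\big).$$
Take $as=\frac12\log(1/\lambda)$. Mills' ratio gives $n\Phi(-a\mp s)\sim\lambda^{1\pm1/2}$. Hence
$$\sup_{\Theta_\pm}R(g_\pm,\mu)\le(16+o(1))a^2\lambda^{3/2}=O((\log n)^{-1/8}).$$

Under the uniform prior on $\Theta_+\cup\Theta_-$ the coordinates are independent. If $q$ is the posterior probability of a positive coordinate, its posterior variance is $4a^2q(1-q)\ge2a^2\min(q,1-q)$, and $E\min(q,1-q)=\Phi(-a)$. So every estimator satisfies
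$$\sup_{\Theta_+\cup\Theta_-}R(g,\mu)\ge2a^2\lambda\sim4(\log n)^{1/4}.$$
Thus no inequality $R(g,\cdot)\le C\min\{R(g_+,\cdot),R(g_-,\cdot)\}+C$ can hold with $C$ independent of $n$.

Our results have some limitations. The errors are Gaussian with known variance. The competitors are obtained from a convex feasibility problem and are not given in closed form. The constant $c_k$ from Lemma 2 is very small when $k$ is large. We do not know whether every estimator allows the James–Stein gain $(k-2)/n$ at cost $o(n^{-1})$.

## References

Barron, A. and Hengartner, N. (1998). Information theory and superefficiency, *Ann. Statist.*, **26**, 1800–1825.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators, *Ann. Statist.*, **46**, 30–59.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.*, **49**, 1864–1903.

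Blaker, H. (1999). On adaptive combination of regression estimators, *Ann. Inst. Statist. Math.*, **51**, 679–689.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility, *Ann. Math. Statist.*, **22**, 22–42.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, *Geom. Funct. Anal.*, **10**, 1028–1052.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.*, **22**, 366–389.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, **42**, 855–903.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, **24**, 2524–2535.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation, *Ann. Statist.*, **25**, 2607–2625.

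Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation, *Proc. 6th Berkeley Symp. on Math. Statist. Probab.*, Vol. 1, 175–194.

Hartigan, J. A. (2004). Uniform priors on convex sets improve risk, *Statist. Probab. Lett.*, **67**, 285–288.

James, W. and Stein, C. M. (1961). Estimation with quadratic loss, *Proc. 4th Berkeley Symp. on Math. Statist. Probab.*, Vol. 1, 361–379.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates, *Univ. California Publ. Statist.*, **1**, 277–330.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions, *IEEE Trans. Inform. Theory*, **52**, 3396–3410.

Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models, arXiv:2606.22391.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*, Cambridge University Press.

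Nemirovski, A. (2000). Topics in non-parametric statistics, *Lecture Notes in Math.*, **1738**, 85–277, Springer.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints, *IEEE Trans. Inform. Theory*, **69**, 1244–1260.

Silverman, R. A. and Balser, M. (1954). Coding for constant-data-rate systems, *Trans. IRE Prof. Group Inform. Theory*, **4**, 50–63.

Stein, C. M. (1955). A necessary and sufficient condition for admissibility, *Ann. Math. Statist.*, **26**, 518–522.

Stein, C. M. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, *Proc. 3rd Berkeley Symp. on Math. Statist. Probab.*, Vol. 1, 197–206.

Verdú, S. (2010). Mismatched estimation and relative entropy, *IEEE Trans. Inform. Theory*, **56**, 3712–3720.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence, *Ann. Statist.*, **27**, 1564–1599.
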